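\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A short convergence proof for the inexact block-splitting methods for indefinite least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} Kaveh Shaldehi and Salkuyeh gave sufficient conditions for the convergence of four inexact block-splitting iterations for indefinite least squares problems. We give a shorter proof of their theorem under the same standing assumptions, namely that the normal equations matrix and the approximating diagonal block are symmetric positive definite. Once identity blocks are discarded, each preconditioned matrix is a quotient of two positive definite matrices, and the convergence conditions can be read off. No eigenvector equations and no root test for quadratics are needed. The same argument shows that the conditions are necessary and that one of them can be omitted. We also show that all four preconditioned matrices have real positive spectra, and we improve the bound on the number of GMRES iterations in exact arithmetic.

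\medskip
\noindent{\it Keywords}: Indefinite least squares problem, Block-splitting preconditioner, Stationary iterative method, Schur complement.

\noindent\hrulefill

\section{Introduction}\label{sec:1}
All matrices below are real. We write $\sigma(X)$ for the spectrum of a square matrix $X$ and $\rho(X)$ for its spectral radius. The relation $X\succ0$ means that $X$ is symmetric positive definite (SPD), and in that case $X^{1/2}$ is its SPD square root. The column obtained by stacking $y$ on $z$ is $(y;z)$, and $*$ stands for a block whose entries play no role.

Given $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$, the indefinite least squares (ILS) problem is
\begin{equation}\label{eq:ILS}
\min_{x\in\mathbb{R}^n}\,(b-Ax)^TH_{p,q}(b-Ax),\qquad H_{p,q}=\diag(I_p,-I_q),\quad p+q=m.
\end{equation}
Let $A_1,b_1$ consist of the first $p$ rows of $A,b$, and let $A_2,b_2$ consist of the remaining $q$ rows. The normal equations are $Sx=A^TH_{p,q}b$, where
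\[
P=A_1^TA_1,\qquad S=A^TH_{p,q}A=P-A_2^TA_2 .
\]
We always assume that $S\succ0$, which is the condition for \eqref{eq:ILS} to have exactly one minimizer.

Direct solvers for \eqref{eq:ILS} were developed by Chandrasekaran et al.\ \cite{CGS} and Bojanczyk et al.\ \cite{BHP}. For large problems, Liu and Liu \cite{LiuLiu} studied block SOR iterations, Song \cite{Song} studied the USSOR iteration, and Zhang and Li \cite{ZhangLi} combined a splitting of $S$ with randomization. More recently, Li and Meng \cite{LiMeng} derived a two-step iteration from a double splitting of $S$.

A second line of work applies preconditioned GMRES to an enlarged system. With $\delta_j=b_j-A_jx$, Xin and Meng \cite{XinMeng} wrote the normal equations as
\begin{equation}\label{eq:system}
\cA\mathbf{x}=
\begin{pmatrix} I&A_1&\zero\\ \zero&P&A_2^T\\ \zero&A_2&I\end{pmatrix}
\begin{pmatrix}\delta_1\\ x\\ \delta_2\end{pmatrix}
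=\begin{pmatrix}b_1\\ A_1^Tb_1\\ b_2\end{pmatrix}=\tilde b,
\end{equation}
where $\det\cA=\det S\neq0$, and constructed three block-splitting preconditioners for it. Li et al.\ \cite{LXM} added a block upper triangular one. Kaveh Shaldehi and Salkuyeh \cite{KS} then substituted an SPD matrix $\hat P$ for $P$ in these four preconditioners. This gives the inexact block-splitting methods IBS1--IBS4, which we recall in Section~\ref{sec:2}. Their main result \cite[Theorem~2.2]{KS} states that IBS1 and IBS3 converge from every initial guess if
\begin{equation}\label{eq:old13}
2\hat P-P-A_2^TA_2\succ0\quad\text{and}\quad \hat P-A_2^TA_2\succ0,
\end{equation}
and that IBS2 and IBS4 do so if
\begin{equation}\label{eq:old24}
2\hat P-P+A_2^TA_2\succ0 .
\end{equation}

The proof in \cite{KS} is the only one we know. For IBS1 it sets the zero eigenvalue aside, checks that the middle block of an eigenvector does not vanish, and eliminates the other blocks. The result is a scalar quadratic whose coefficients are Rayleigh quotients. A quoted root-location lemma then gives three inequalities, which are converted back into matrix conditions. A second eigenvector calculation handles IBS2, and IBS3 and IBS4 are left to analogous calculations. The later papers \cite{LiMeng,Khatun} use the same root test for other ILS iterations.

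Our proof avoids the quadratic by not performing the elimination that creates it. The trailing two-by-two block of $\cA$ is SPD, and IBS1 and IBS3 precondition it by an SPD matrix. Likewise, IBS2 and IBS4 amount to preconditioning $S$ by $\hat P$. In every case it remains to decide whether the eigenvalues of a symmetric matrix lie in $(0,2)$, and completing a square settles this. Each step is an equivalence, so necessity requires no extra work.

The ingredients are not new. Lemma~\ref{lem:spd} is the classical criterion behind the convergence theory of the Jacobi method for SPD systems \cite{Young}, and it is closely related to the Householder--John theorem. The block forms \eqref{eq:reduce} and \eqref{eq:triangular} appear in \cite[proof of Theorem~3.5]{KS}, where they serve to bound the degree of the minimal polynomial. The matrix $\hat P^{-1}S$ also underlies the treatment of IBS2 there. Khatun \cite[Theorem~4]{Khatun} removed an identity block and symmetrized the remainder to obtain a real spectrum for a different ILS preconditioner. Finally, eliminating $\delta_2$ turns IBS1 into a double splitting iteration for $S$, so its sufficient condition could also be reached through the criterion of Shen et al.\ \cite{SHS}, as quoted in \cite[Remark~2.1]{LiMeng}. Our proof does not rely on any of these references.

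Section~\ref{sec:2} contains the new proof. Section~\ref{sec:3} deals with the spectra and minimal polynomials of the preconditioned matrices, Section~\ref{sec:4} works out a small example, and Section~\ref{sec:5} concludes.

\section{The inexact block-splitting methods}\label{sec:2}
Fix an SPD matrix $\hat P\in\mathbb{R}^{n\times n}$. The preconditioners of \cite{KS} are
\begin{align*}
\cM_1&=\begin{pmatrix} I&\zero&\zero\\ \zero&\hat P&\zero\\ \zero&\zero&I\end{pmatrix},&
\cM_2&=\begin{pmatrix} I&\zero&\zero\\ \zero&\hat P&A_2^T\\ \zero&\zero&I\end{pmatrix},\\[1mm]
\cM_3&=\begin{pmatrix} I&A_1&\zero\\ \zero&\hat P&\zero\\ \zero&\zero&I\end{pmatrix},&
\cM_4&=\begin{pmatrix} I&A_1&\zero\\ \zero&\hat P&A_2^T\\ \zero&\zero&I\end{pmatrix}.
\end{align*}

\subsection{Convergence of the IBS iterations}
For $i=1,2,3,4$, the IBS$i$ method is
\[
\mathbf{x}^{(k+1)}=\cG_i\mathbf{x}^{(k)}+\cM_i^{-1}\tilde b,\qquad \cG_i=I-\cM_i^{-1}\cA .
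\]
We call it \emph{convergent} if the iterates tend to the solution of \eqref{eq:system} for every $\mathbf{x}^{(0)}$. Each step multiplies the error by $\cG_i$, so convergence is equivalent to $\rho(\cG_i)<1$.

\begin{lemma}\label{lem:spd}
If $W$ and $B$ are SPD matrices of the same order, then $\rho(I-W^{-1}B)<1$ if and only if $2W-B\succ0$.
\end{lemma}
\begin{proof}
The matrix $W^{-1}B$ is similar to $C=W^{-1/2}BW^{-1/2}\succ0$. Hence $\rho(I-W^{-1}B)<1$ exactly when $2I-C\succ0$, and $2I-C$ is congruent to $2W-B$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $S=P-A_2^TA_2$ and $\hat P$ are SPD.
\begin{enumerate}
\item[{\rm(i)}] Each of IBS1 and IBS3 is convergent if and only if $2\hat P-P-A_2^TA_2\succ0$.
\item[{\rm(ii)}] Each of IBS2 and IBS4 is convergent if and only if $2\hat P-P+A_2^TA_2\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ and $W_i$ be the trailing two-by-two blocks of $\cA$ and $\cM_i$. Both $\cA$ and $\cM_i$ have first block column $(I;\zero;\zero)$, so
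\begin{equation}\label{eq:reduce}
\cM_i^{-1}\cA=\begin{pmatrix}I&*\\ \zero&W_i^{-1}K\end{pmatrix}
\qquad\text{and}\qquad \rho(\cG_i)=\rho(I-W_i^{-1}K).
\end{equation}

\noindent{\small Proof of (i).} For $i=1,3$ we have $W_i=\diag(\hat P,I)\succ0$. For $v=(y;z)$, completing the square gives
\begin{align*}
v^TKv&=y^TSy+\|z+A_2y\|_2^2,\\
v^T(2W_i-K)v&=y^T(2\hat P-P-A_2^TA_2)y+\|z-A_2y\|_2^2 .
\end{align*}
Thus $K\succ0$, and $2W_i-K\succ0$ if and only if $2\hat P-P-A_2^TA_2\succ0$ (for ``only if'', take $z=A_2y$). Now apply Lemma~\ref{lem:spd} to $W_i$ and $K$.

\medskip
\noindent{\small Proof of (ii).} For $i=2,4$ we have
\begin{equation}\label{eq:triangular}
W_i^{-1}K=\begin{pmatrix}\hat P&A_2^T\\ \zero&I\end{pmatrix}^{-1}
\begin{pmatrix}P&A_2^T\\ A_2&I\end{pmatrix}
=\begin{pmatrix}\hat P^{-1}S&\zero\\ A_2&I\end{pmatrix},
\end{equation}
so $\rho(\cG_i)=\rho(I-\hat P^{-1}S)$. Now apply Lemma~\ref{lem:spd} to $\hat P$ and $S$.
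\end{proof}

The ``if'' statements contain the whole of \cite[Theorem~2.2]{KS}. The second condition in \eqref{eq:old13} was never used. In fact it follows from the first, because
\[
2(\hat P-A_2^TA_2)=(2\hat P-P-A_2^TA_2)+S .
\]
Therefore \eqref{eq:old13} and \eqref{eq:old24} are necessary as well as sufficient.

\subsection{Admissible choices of $\hat P$}
The choice made in \cite{KS} is $\hat P=\alpha I+P$ with $\alpha>0$. It is covered by the following version of \cite[Corollary~2.3]{KS}.

\begin{corollary}\label{cor:shift}
Suppose that $S\succ0$ and that $\hat P-P$ is symmetric positive semidefinite. Then all four IBS methods are convergent, and $\sigma(\cG_i)\subset[0,1)$ for $i=2,4$.
\end{corollary}
\begin{proof}
The matrix $2\hat P-P-A_2^TA_2=2(\hat P-P)+S$ is SPD, and it stays SPD when $2A_2^TA_2$ is added. So Theorem~\ref{thm:main} gives convergence. By \eqref{eq:reduce} and \eqref{eq:triangular}, the nonzero eigenvalues of $\cG_2$ and $\cG_4$ are eigenvalues of $\hat P^{-1/2}(\hat P-S)\hat P^{-1/2}$. This matrix is positive semidefinite, since $\hat P-S=(\hat P-P)+A_2^TA_2$.
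\end{proof}

The interval is printed as $(0,1)$ in \cite{KS}. The endpoint $0$ has to be included, since the first block column of every $\cG_i$ vanishes.

\section{Spectral properties of the preconditioned matrices}\label{sec:3}
Under \eqref{eq:old13} and \eqref{eq:old24}, respectively, the analysis in \cite{KS} places the spectrum of $\cM_i^{-1}\cA$ in the disk $|\mu-1|<1$ for $i=1,3$ and in the interval $(0,2)$ for $i=2,4$. The proof above gives the interval in all four cases.

\begin{theorem}\label{thm:real}
Let $S$ and $\hat P$ be SPD, and let $i\in\{1,2,3,4\}$. Then every eigenvalue of $\cM_i^{-1}\cA$ is real and positive. Moreover, $\sigma(\cM_i^{-1}\cA)\subset(0,2)$ if and only if the condition of Theorem~\ref{thm:main} for IBS$i$ holds.
\end{theorem}
\begin{proof}
By \eqref{eq:reduce} and \eqref{eq:triangular}, an eigenvalue other than $1$ belongs to $W_i^{-1}K$ if $i=1,3$, and to $\hat P^{-1}S$ if $i=2,4$. As in Lemma~\ref{lem:spd}, these matrices are similar to SPD matrices. Since the spectrum is real, it lies in $(0,2)$ exactly when $\rho(\cG_i)<1$.
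\end{proof}

It is shown in \cite[Theorem~3.5]{KS} that the minimal polynomial of $\cM_i^{-1}\cA$ has degree at most $n+q+1$. The standard argument for low-rank modifications of the identity recovers this bound and improves it.

\begin{theorem}\label{thm:minpoly}
Let $\hat P$ be SPD, and put $d_1=d_3=n+\rank(A_2)$ and $d_2=d_4=n$. Then the minimal polynomial of $\cM_i^{-1}\cA$ has degree at most $d_i+1$.
\end{theorem}
\begin{proof}
Put $\cN_i=\cM_i-\cA$. Its first block column is zero and its second has $n$ columns. Its third is $(\zero;-A_2^T;\zero)$ for $i=1,3$ and is zero for $i=2,4$. Hence the range of $\cG_i=\cM_i^{-1}\cN_i$ has dimension at most $d_i$. Let $\chi$ be the characteristic polynomial of the restriction of $\cG_i$ to this range, with $\chi=1$ if $\cG_i=\zero$. The Cayley--Hamilton theorem gives $\chi(\cG_i)\cG_i=\zero$. So the polynomial $(1-t)\chi(1-t)$, of degree at most $d_i+1$, annihilates $\cM_i^{-1}\cA$.
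\end{proof}

\begin{corollary}
Let $S$ and $\hat P$ be SPD. In exact arithmetic and with exact solves with $\hat P$, unrestarted GMRES solves $\cM_i^{-1}\cA\mathbf{x}=\cM_i^{-1}\tilde b$ in at most $d_i+1$ iterations.
\end{corollary}
\begin{proof}
If $r_0$ is the initial residual, step $k$ of GMRES minimizes $\|f(\cM_i^{-1}\cA)r_0\|_2$ over the polynomials $f$ of degree at most $k$ with $f(0)=1$ \cite{Saad}. Since $\cM_i^{-1}\cA$ is nonsingular, its minimal polynomial can be scaled to take the value $1$ at $0$. Theorem~\ref{thm:minpoly} now gives the claim.
\end{proof}

\section{A numerical example}\label{sec:4}
The following example can be checked by hand. It shows that the two convergence regions in Theorem~\ref{thm:main} can differ.

\begin{example}
Let $n=p=q=1$, $A_1=2$, $A_2=1$ and $\hat P=t>0$, so that $P=4$ and $S=3$. Theorem~\ref{thm:main} says that IBS1 and IBS3 are convergent exactly for $t>5/2$, and IBS2 and IBS4 exactly for $t>3/2$. Directly, the nonzero eigenvalues of $\cG_1$ and $\cG_3$ are the roots of $t\lambda^2+(4-t)\lambda-1$, while $\rho(\cG_2)=\rho(\cG_4)=|1-3/t|$. Some exact values are listed below.
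\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
$t$ & $3/2$ & $2$ & $5/2$ & $4$\\ \hline
$\rho(\cG_1)=\rho(\cG_3)$ & $2$ & $(1+\sqrt3)/2$ & $1$ & $1/2$\\ \hline
$\rho(\cG_2)=\rho(\cG_4)$ & $1$ & $1/2$ & $1/5$ & $1/4$\\ \hline
\end{tabular}
\end{center}
Each spectral radius equals $1$ at the predicted threshold, and at $t=2$ only IBS2 and IBS4 are convergent.
\end{example}

\section{Conclusions}\label{sec:5}
When $A^TH_{p,q}A$ and $\hat P$ are SPD, the convergence theorem of \cite{KS} follows from a block triangular reduction, a similarity to a symmetric matrix, and a completion of squares. These steps cover all four IBS methods and give necessary and sufficient conditions. They also show that the preconditioned spectra are real and positive. All the results concern a fixed matrix $\hat P$. We have not analyzed the variable preconditioners that arise when the systems with $\hat P$ are solved by a truncated inner iteration.

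\end{document}
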